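\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\def\d{\mathrm{d}}
\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\I{\mathcal{I}}
\def\II{\I\times\I}
\def\GG{\mathbb{G}}
\def\TT{\mathcal{T}}
\def\RR{\mathcal{R}}
\def\CC{\mathcal{C}}
\def\FF{\mathcal{F}}
\def\Etree{\mathcal{E}_{\mathrm{tree}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cyc}{cyc}

\title[Loop formation in the dense graph limit]{Loop formation in the dense graph limit\\ for transportation networks with fluctuating sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the dense graph limit of the Hu--Cai model of biological transportation networks with fluctuating sources and metabolic exponent $0<\gamma<1$. Fluctuations are a standard explanation for loops in this nonconvex regime, but for large networks the evidence has been numerical. We prove that loops appear in the global minimizers at the exponent $\log(5/2)/\log(15/4)=0.6932\ldots$, independently of the limiting graphon and edge lengths. Below this value trees are asymptotically optimal for every strength of the fluctuations. Above it, strong fluctuations force a positive number of loops per vertex. For homogeneous graph sequences and centered sources we solve the limit problem exactly. At the threshold the minimizers jump from stars to graphs that look locally like the $5$-regular tree, and the degree then increases by one at each term of an explicit infinite sequence of exponents. The lower bounds hold on every finite graph and come from an explicit dual potential.
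\end{abstract}

\maketitle

\section{Introduction}

This paper determines when optimal transportation networks on large dense graphs contain loops, and what these networks look like. We work with the model of Hu and Cai \cite{HC}, posed on simple undirected graphs $\GG^N$ with vertex sets $\{0,1,\dots,N\}$. Each edge $e=ij$ has a given length $L_e>0$ and an unknown rescaled conductivity $B_e\ge0$. The vertex $0$ is an outlet, every other vertex carries a source $S_i$, and the pressures solve the Kirchhoff law
\begin{equation}\label{eq:K}
 \sum_{j}B_{ij}(P_i-P_j)=S_i\quad\text{for } i=1,\dots,N,\qquad P_0=0.
\end{equation}
The sources are random. With $\langle\cdot\rangle$ denoting expectation, we assume that
\begin{equation}\label{eq:cov}
 \langle S_iS_j\rangle=\theta\,\delta_{ij}+1-\theta
\end{equation}
for some $\theta\in[0,1]$. This covers independent identically distributed sources with second moment $1$ and variance $\theta$. The value $\theta=0$ means steady sources. The value $\theta=1$ describes centered sources, and also a single sink placed at a uniformly random vertex. The energy is the sum of the mean pumping power and the metabolic cost,
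\begin{equation}\label{def:F}
 F^N_\theta[B]:=\sum_{e=ij}B_e\big\langle(P_i-P_j)^2\big\rangle+\frac1\gamma\sum_eB_e^\gamma L_e^{\gamma+1}.
\end{equation}
It is set to $\infty$ if the edges with $B_e>0$ do not connect all the vertices.

Alves and Haskovec \cite{AH1,AH2} derived the dense graph limit of this model for steady sources and $\gamma\ge1$, where the problem is convex. Their dual formulation \cite{AH2} allows conductivities to vanish. This makes it natural to ask about the range $0<\gamma<1$, which contains the exponents used for blood vessels and leaves, and in which almost all conductivities of a minimizer do vanish.

For steady sources and $\gamma<1$ the minimizers have no loops \cite{BHMR,AHN}, whereas real vascular networks have many. Corson \cite{Cor} and Katifori, Sz\"oll\H{o}si and Magnasco \cite{KSM} found numerically that fluctuations create loops; see also \cite{HC}. The appearance of a first loop has been analyzed on small networks \cite{KRW,MK}. Recently Tovar et al.\ \cite{Tov} optimized complete graphs with up to $64$ vertices numerically, under a load between all pairs of vertices. They observed an abrupt loss of loops at an exponent that grows with the size, from $0.555$ to $0.675$, and left open whether the number of edges per vertex stays bounded. To our knowledge, neither the limiting threshold nor the global minimizers above it were known.

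Our main result is that the threshold equals
\[
 \frac{\log(5/2)}{\log(15/4)}=0.6932\ldots
\]
for all graph sequences satisfying the assumptions of Section~\ref{sec:main} (Theorem~\ref{thm:threshold}). For homogeneous sequences and $\theta=1$ we compute the limiting energy for every $\gamma\in(0,1)$. Above the threshold and away from explicit transition points, the minimizers converge locally to a regular tree with constant conductivities. Its degree takes the values $5,6,7,\dots$ in turn, while the degrees $3$ and $4$ never occur (Theorem~\ref{thm:cascade}). The number of loops per vertex therefore jumps from $0$ to $3/2$, and then grows in steps of $1/2$. The same solution applies to the problem of \cite{Tov} (Theorem~\ref{thm:complete}).

The proof bounds the pumping power from below by its value on the covering tree of the network. There it splits into a sum over edges, each term depending only on the conductivity and on two current fractions, one for each endpoint. We then construct a dual potential that distributes the energy of each edge between its endpoints, so that every vertex receives at least the optimal energy per vertex. The potential has to be nonlinear, because it must detect that degrees are integers.

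Several ingredients come from earlier work. The comparison with the covering tree is the walk-sum description of Gaussian belief propagation \cite{MJW}. Johnson and Walters \cite{JW} studied the competition between stars and regular graphs for a prescribed number of unit resistors. Our upper bound follows their idea of grounding a graph of large girth weakly. The elimination of conductivities in favor of fluxes is standard \cite{BHMR,AHN}. Lemma~\ref{lem:vertex} is in the spirit of the entropy inequalities of \cite{HT}. For linear cost, minimizing total resistance is the convex problem of \cite{GBS}.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:main} states the results. The reduction to the covering tree is carried out in Section~\ref{sec:cover}, and the dual potential is built in Section~\ref{sec:dual}. Sections~\ref{sec:liminf} and~\ref{sec:limsup} give the lower and upper bounds. Section~\ref{sec:min} identifies the minimizers and completes the proofs. Two graph constructions are deferred to the Appendix.

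\section{Notation}\label{sec:notation}

We write $[N]:=\{1,\dots,N\}$, $\I:=[0,1]$ and $\I_i^N:=[\frac{i-1}N,\frac iN]$. Throughout, $0<\gamma<1$ and
\[
 \beta:=\frac{\gamma}{1+\gamma}\in\Big(0,\frac12\Big),\qquad \tau:=\frac1\gamma-1=\frac1\beta-2 .
\]
For a random variable $Y$ we put $\|Y\|:=\langle Y^2\rangle^{1/2}$. Minimization in $B$ gives, for $V\ge0$,
\begin{equation}\label{eq:Young}
 \frac VB+\frac1\gamma B^\gamma L^{\gamma+1}\ge\frac1\beta\,LV^\beta,
 \qquad\text{with equality only at } BL=V^{1/(1+\gamma)} .
\end{equation}

An edge is \emph{active} if $B_e>0$. Suppose that the active graph is connected. We denote by $\cyc[B]$ its number of independent loops, that is, the number of active edges minus $N$. Let $D_i:=\sum_{j=0}^NB_{ij}$, and let $G\in\R^{N\times N}$ be the inverse of the matrix of \eqref{eq:K}. The pumping power equals $\theta\tr G+(1-\theta)\sum_{i,j}G_{ij}$, so
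\begin{equation}\label{eq:affine}
 F^N_\theta=\theta F^N_1+(1-\theta)F^N_0 .
\end{equation}
The effective resistance between $i$ and $j$ is
\begin{equation}\label{eq:Reff}
 \RR_{ij}=\sup_\Phi\Big\{2(\Phi_i-\Phi_j)-\sum_{e=kl}B_e(\Phi_k-\Phi_l)^2\Big\}.
\end{equation}
We use two classical facts \cite{LP}. Thomson's principle says that the Kirchhoff flow minimizes $\sum_eQ_e^2/B_e$ among all flows with the same sources. Foster's identity says that $\sum_eB_e\RR_e$ is the number of vertices minus one.

For $i\in[N]$ let $m_i$ be the length of the shortest edge of $\GG^N$ at $i$. We put $m_0:=0$ and $M^N:=\sum_im_i$. Finally, on
\[
 \TT:=\{(a,b):\ a,b\ge0,\ 0<a+b<1\}\cup\{(1,0),(0,1)\}
\]
we define, with $s:=a+b$,
\begin{equation}\label{def:Psi}
 \Psi(a,b):=a^2+b^2+\frac{ab\,s}{1-s}=s^2-ab\,\frac{2-3s}{1-s},
\end{equation}
and $\Psi:=1$ at the two \emph{corners} $(1,0)$ and $(0,1)$. Note that $\Psi\ge s^2/2$.

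\section{Assumptions and main results}\label{sec:main}

We regard the lengths as given for all pairs of vertices. Let $w^N$, $\ell^N$ be the step functions on $\II$ whose values on $\I^N_i\times\I^N_j$ are the adjacency entry and the length of the pair $ij$. Let $m^N:=m_i$ on $\I^N_i$. We assume that, for constants $k_0$ and $\ell_0>0$,
\begin{equation}\label{A1}
 \operatorname{diam}\GG^N\le k_0,\qquad \ell_0\le L_{ij}\le1,
\end{equation}
where the diameter counts edges. The diameter bound is weaker than the spectral gap assumed in \cite{AH2}, which forces connectivity and a minimum degree of order $N$. Next, we assume that
\begin{equation}\label{A2}
 w^N\to w\ \text{ in the cut norm},\qquad \ell^N\to\ell\ \text{ in }L^1(\II).
\end{equation}
Here the cut norm of a kernel is the supremum of the absolute values of its integrals over product sets. The graphon $w$ need not be $0$--$1$ valued. Finally, we assume that
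\begin{equation}\label{A3}
 m^N\to m\ \text{ in }L^1(\I),\qquad m(x):=\operatorname*{ess\,inf}_{y:\,w(x,y)>0}\ell(x,y).
\end{equation}
This excludes a sparse set of unusually short edges, which the limit would not see but a minimizer could use. For unit lengths it only says that $\int_\I w(x,y)\,\d y>0$ almost everywhere.

Put $m_*:=\operatorname{ess\,inf}m$. We call $(w,\ell)$ \emph{balanced} if for every $\eps>0$ there is a bounded symmetric $f\ge0$, vanishing where $\ell>m_*+\eps$, such that $\int_\I f(x,y)w(x,y)\,\d y=1$ for almost every $x$. In that case $m=m_*$ almost everywhere. Examples are graphons of constant positive degree with unit lengths, which include the limits of complete and dense Erd\H{o}s--R\'enyi graphs, and translation invariant pairs on the circle.

For integers $d\ge5$ define
\[
 \rho_d:=\frac{d-1}{d(d-2)},\qquad \kappa_d:=\Big(\frac d2\Big)^{1-\beta}\rho_d^{\,\beta},\qquad
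 \kappa:=\min\Big\{1,\ \min_{d\ge5}\kappa_d\Big\},
\]
and
\begin{equation}\label{def:gammad}
 \gamma_5:=\frac{\log(5/2)}{\log(15/4)},\qquad
 \gamma_{d+1}:=\frac{\log\big((d+1)/d\big)}{\log(\rho_d/\rho_{d+1})}.
\end{equation}
The first values are $\gamma_5\approx0.6932$, $\gamma_6\approx0.7386$, $\gamma_7\approx0.7906$ and $\gamma_8\approx0.8258$. We shall see that $\gamma_d$ increases to $1$, that $\kappa=1$ for $\gamma\le\gamma_5$, and that $\kappa=\kappa_d$ on $[\gamma_d,\gamma_{d+1}]$, with $\kappa<1$ for $\gamma>\gamma_5$.

The functional \eqref{def:F} is coercive and lower semicontinuous, so it has global minimizers. We set
\[
 E^N_\theta:=\frac1N\min_BF^N_\theta[B],\qquad \Etree:=\frac1\beta\int_\I m(x)\,\d x .
\]

\begin{theorem}\label{thm:threshold}
Assume \eqref{A1}--\eqref{A3}. Let $0<\theta\le1$, and let $B^N$ be global minimizers of $F^N_\theta$.
\begin{enumerate}[label={\rm(\roman*)}]
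\item If $\gamma\le\gamma_5$ or $\theta\le2^{-\gamma}$, then $E^N_\theta\to\Etree$, and this limit is attained along a sequence of spanning trees. If $\gamma<\gamma_5$, then $\cyc[B^N]=o(N)$.
\item If $\gamma>\gamma_5$, there is $\theta_0<1$ such that for every $\theta>\theta_0$,
\[
 \limsup_{N\to\infty}E^N_\theta<\Etree,\qquad \liminf_{N\to\infty}\frac{\cyc[B^N]}N>0 .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:cascade}
Assume \eqref{A1}--\eqref{A3}, and let $(w,\ell)$ be balanced. Then, for every $\gamma\in(0,1)$,
\[
 \lim_{N\to\infty}E^N_1=\kappa\,\Etree .
\]
Suppose that $\gamma_d<\gamma<\gamma_{d+1}$ for some $d\ge5$, and let $B^N$ be global minimizers of $F^N_1$. Then the active graph has $dN/2+o(N)$ edges. For all $k$ and $\eps>0$, and for all but $o(N)$ vertices, the ball of radius $k$ in the active graph is isomorphic to the ball in the $d$-regular tree, and its conductivities are within $\eps$ of
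\[
 b_*:=\frac1{m_*}\Big(\frac{2\rho_d}d\Big)^{1/(1+\gamma)} .
\]
\end{theorem}

On complete graphs we also consider the load between all pairs. Here the vertex set is $[N]$, there is no outlet, and
\[
 \widetilde F^N[B]:=\frac1N\sum_{i<j}\RR_{ij}+\frac1\gamma\sum_eB_e^\gamma .
\]
The first term is the trace of the pseudoinverse $\mathcal L^+$ of the weighted Laplacian $\mathcal L$. It is the mean pumping power for sources with $\langle S_iS_j\rangle=\delta_{ij}-1/N$. Up to scaling, the minimizers of $\widetilde F^N$ are those of the mean resistance at fixed $\sum_eB_e^\gamma$, which is the problem of \cite{Tov}.

\begin{theorem}\label{thm:complete}
Consider complete graphs with unit lengths.
\begin{enumerate}[label={\rm(\roman*)}]
\item There is $\theta_c(\gamma)\in[2^{-\gamma},1]$ with the following properties. For $\theta\le\theta_c$, the star centered at the outlet minimizes $F^N_\theta$ for every $N$. For $\theta>\theta_c$, minimizers satisfy $\liminf\cyc[B^N]/N>0$. Moreover, $\theta_c=1$ if and only if $\gamma\le\gamma_5$, and $\theta_c\to1/2$ as $\gamma\to1$.
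\item We have $N^{-1}\min\widetilde F^N\to\kappa/\beta$. If $\gamma<\gamma_5$ and $N$ is large, every minimizer of $\widetilde F^N$ is a star. If $\gamma_d<\gamma<\gamma_{d+1}$, the minimizers have the structure described in Theorem~\ref{thm:cascade}, with $m_*=1$.
\end{enumerate}
\end{theorem}

For example, at $\gamma=0.75$ the number of edges per vertex tends to $3$; the value computed in \cite{Tov} on $64$ vertices is about $2.8$. We do not determine the limiting energy in the phase with loops when $\theta<1$ or when $(w,\ell)$ is not balanced. Nor do we describe the minimizers at the exponents $\gamma_d$ themselves.

\section{The Kirchhoff law on the covering tree}\label{sec:cover}

Let the active graph of $B$ be connected. Give a walk $i_0,\dots,i_k$ along active edges inside $[N]$ the weight $\prod_{l=1}^kB_{i_{l-1}i_l}\big/\prod_{l=0}^kD_{i_l}$. By the Neumann series, $G_{ii}$ is the total weight of the closed walks at $i$. Let $R_i$ be the total weight of those that can be reduced to a point by erasing backtracking steps, and put $R_0:=0$. These are the walks that lift to closed walks in the universal covering tree. Thus
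\begin{equation}\label{eq:GR}
 0<R_i\le G_{ii},
\end{equation}
and a walk going once around a cycle through $i$ contributes to $G_{ii}-R_i$.

\begin{lemma}\label{lem:shares}
One can assign to each active edge $e=ij$ a pair of \emph{shares} $(a_{ij},a_{ji})\in\TT$ and a number $\zeta_e\ge0$ such that $a_{0j}=0$,
\begin{equation}\label{eq:sum1}
 \sum_ja_{ij}=1\quad\text{for all }i\in[N],
\end{equation}
and, with $a=a_{ij}$, $b=a_{ji}$ and $s_e=a+b$,
\begin{equation}\label{eq:zeta}
 B_eR_i=a+\zeta_e,\qquad B_eR_j=b+\zeta_e,\qquad ab=\zeta_e(1-s_e).
\end{equation}
Consequently,
\begin{equation}\label{eq:edge}
 B_e(aR_i+bR_j)=a^2+b^2+s_e\zeta_e\ge\Psi(a,b)=:\Psi_e,
\end{equation}
and
\begin{equation}\label{eq:trace}
 \tr G\ge\sum_iR_i\ge\sum_e\frac{\Psi_e}{B_e},\qquad \sum_es_e=N .
\end{equation}
\end{lemma}

\begin{proof}
For an active edge $ij$ inside $[N]$, fix a lift to the covering tree. Let $R_{j|i}\le R_j$ be the total weight of the closed walks at the lift of $j$ that avoid the lifted edge. We split closed walks into excursions and sum the resulting geometric series, which converge by \eqref{eq:GR}. This gives
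\[
 \frac1{R_i}=D_i-\sum_{k\in[N]}B_{ik}^2R_{k|i},\qquad
 \frac1{R_{i|j}}=D_i-\sum_{k\in[N]\setminus\{j\}}B_{ik}^2R_{k|i}.
\]
Consider the random walk on the covering tree with transition probabilities $B_{kl}/D_k$, killed with probability $B_{k0}/D_k$ at each lift of $k$. The number $B_{ij}R_{j|i}$ is the probability that this walk, started at the lift of $j$, ever crosses the lifted edge. Hence
\[
 H_{ij}:=B_{ij}(1-B_{ij}R_{j|i})\ge0 .
\]
Put $H_{i0}:=B_{i0}$ and $a_{ij}:=R_iH_{ij}$. Then $1/R_i=\sum_jH_{ij}$, which is \eqref{eq:sum1}.

For an edge $i0$ we have $a=B_eR_i\in(0,1]$ and $b=0$, and we take $\zeta_e=0$. For an edge $ij$ inside $[N]$ let
\[
 c:=B_{ij},\qquad X:=\sum_{k\ne j}H_{ik},\qquad Y:=\sum_{k\ne i}H_{jk},\qquad Z:=cX+cY+XY .
\]
Then $1/R_{j|i}=c+Y$, so $H_{ij}=cY/(c+Y)$ and $1/R_i=Z/(c+Y)$. In particular $Z>0$. It follows that
\[
 a=\frac{cY}Z,\qquad b=\frac{cX}Z,\qquad 1-s_e=\frac{XY}Z .
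\]
Hence $(a,b)\in\TT$, and \eqref{eq:zeta} holds with $\zeta_e=c^2/Z$.

Formula \eqref{eq:edge} follows from \eqref{eq:zeta}, with equality if $s_e<1$. Dividing by $B_e$, summing over the edges and using \eqref{eq:sum1}, we get \eqref{eq:trace}.
\end{proof}

The next lemma will exclude large numbers of very weak edges.

\begin{lemma}\label{lem:sparse}
Every active edge of a global minimizer of $F^N_\theta$ or $\widetilde F^N$ satisfies $B_e\RR_e\ge1-\gamma$. In particular, there are at most $N/(1-\gamma)$ active edges.
\end{lemma}

\begin{proof}
By the Sherman--Morrison formula, replacing $B_e$ by $B_e+t$ changes the pumping power by
\begin{equation}\label{eq:SM}
 -\frac{t\,\|P_i-P_j\|^2}{1+t\,\RR_e}.
\end{equation}
Stationarity at $t=0$ gives $B_e\|P_i-P_j\|^2=B_e^\gamma L_e^{\gamma+1}$. We may assume $B_e\RR_e<1$. Then minimality against $t=-B_e$ gives $1/(1-B_e\RR_e)\ge1/\gamma$. The last claim follows from Foster's identity.
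\end{proof}

\section{The dual potential}\label{sec:dual}

The purpose of this section is to prove the following lemma.

\begin{lemma}\label{lem:dual}
For each $\gamma\in(0,1)$ there is a continuous $\phi:[0,1]\to\R$, with $\phi(0)=0$ and $\phi(a)\ge a/2$, such that
\begin{align}
 \sum_j\phi(a_j)&\ge1&&\text{for all finite families }a_j\ge0\text{ with }\sum_ja_j=1,\label{eq:V}\\
 \Psi(a,b)^\beta&\ge\kappa\big(\phi(a)+\phi(b)\big)&&\text{for all }(a,b)\in\TT.\label{eq:E}
\end{align}
If the ratio of the two sides of \eqref{eq:E} tends to $1$ along a sequence in $\TT$, then $\Psi^\beta/s\to\kappa$. Moreover, every limit point of such a sequence is
\begin{enumerate}[label={\rm(\roman*)}]
\item a corner, if $\gamma<\gamma_5$;
\item a point $(z,z)$ with $z_0\le z\le1/d$, if $\gamma_d<\gamma<\gamma_{d+1}$. Here $z_0=z_0(\gamma)>1/(d+1)$.
\end{enumerate}
\end{lemma}

We first take logarithms, which makes the problem affine in $\tau$. For $0<z<1/2$ let
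\[
 r(z):=\log\frac{1-z}{1-2z}=\sum_{k\ge1}\frac{2^k-1}k\,z^k,\qquad
 \Theta(z):=r(z)-\log2-\tau\log(2z).
\]
The function $\Theta$ is strictly convex, and $\kappa_d=\exp(\beta\Theta(1/d))$. Put $\tau_d:=1/\gamma_d-1$. By \eqref{def:gammad},
\begin{equation}\label{eq:steps}
 \Theta\Big(\frac15\Big)=(\tau-\tau_5)\log\frac52,\qquad
 \Theta\Big(\frac1{n+1}\Big)-\Theta\Big(\frac1n\Big)=(\tau-\tau_{n+1})\log\frac{n+1}n
\end{equation}
for $n\ge5$. By Rolle's theorem, $\tau_{n+1}=zr'(z)$ for some $z\in(\frac1{n+1},\frac1n)$. Since $zr'(z)=z/((1-z)(1-2z))$ is increasing,
\begin{equation}\label{eq:taubounds}
 \frac{n+1}{n(n-1)}<\tau_{n+1}<\frac n{(n-1)(n-2)}\qquad\text{for }n\ge5 .
\end{equation}
We also have
\[
 0.442<\tau_5=\frac{\log(3/2)}{\log(5/2)}<0.4426,\qquad 0.35<\tau_6=\frac{\log(16/15)}{\log(6/5)}<0.36 .
\]
Thus $\tau_d$ decreases strictly to $0$, and \eqref{eq:steps} gives the description of $\kappa$ stated after \eqref{def:gammad}.

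Let $\lambda:=\beta^{-1}\log\kappa$, and define on $\TT$
\[
 \Lambda(a,b):=s\big(\log\Psi(a,b)-(2+\tau)\log s-\lambda\big),
 \qquad\text{so that}\qquad \Psi^\beta=\kappa s\,e^{\beta\Lambda/s}.
\]
For $a\ge b$ and $s<1$, write $a=z(1+t)$ and $b=z(1-t)$, with $z=s/2$ and $t\in[0,1]$. Then \eqref{def:Psi} yields
\begin{equation}\label{eq:Lambda}
 \Lambda(a,b)=2z\big(\Theta(z)-\lambda\big)+2z\log(1+\omega t^2),\qquad \omega:=\frac{1-3z}{1-z}.
\end{equation}
For fixed $z$ this is monotone and concave in $t^2$. At $t=1$, and at the corners, $\Lambda=s(-\tau\log s-\lambda)$.

We now construct the potential at the transition points. Fix $n\ge4$ and let
\[
 \tau=\tau_{n+1},\qquad p:=\frac1{n+1},\qquad q:=\frac1n,\qquad \eta:=0.003 .
\]
For $n\ge5$ we have $\lambda=\Theta(p)=\Theta(q)$, and we put $h:=\Theta-\lambda$. For $n=4$ we have $\lambda=\Theta(p)=0$, and we put
\[
 h(z):=\mu(z-p)(z-q),\qquad \mu:=100\tau_5-\frac{125}3\in(2.5,\,2.6).
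\]
This value of $\mu$ makes $h'(p)=\Theta'(p)$. In both cases let $g(z):=zh(z)$, with $g(0)=0$, and let $K:=g''(q)$.

\begin{lemma}\label{lem:h}
On $(0,1/2)$ we have $-\eta\le h\le\Theta-\lambda$, $h''>0$ and $g'''>0$. On $(0,q]$ we have $h'''\le0$. Moreover, $0<K\le1.6$ if $n=4$, and $0<K\le4.4$ if $n\ge5$.
\end{lemma}

\begin{proof}
The inequalities $h''>0$ and $g'''>0$ are immediate from the definitions. Since $h(p)=h(q)=0$, we have $h'(q)>0$, and so $K=2h'(q)+qh''(q)>0$.

Let $n=4$. Then $h\ge-\mu/1600$, $h'''=0$ and $K=0.6\mu$. Also
\[
 \Theta''(z)\ge\frac\tau{z^2}+\frac3{(1-2z)^2}>7>h'',
\]
by the first term if $z\le1/4$ and by the second otherwise. As $h$ and $\Theta$ agree to first order at $p$, we get $h\le\Theta$.

Let $n\ge5$. For $z\le q$, \eqref{eq:taubounds} gives
\[
 \frac{z^3}2h'''(z)\le\Big(\frac{2z}{1-2z}\Big)^3-\tau\le\frac8{(n-2)^3}-\frac{n+1}{n(n-1)}<0 .
\]
Using $q-p=pq$ and $p^2r''(p)\le r''(1/6)/36=0.21$, we obtain
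\[
 -\min h\le\frac{(q-p)^2}8h''(p)=\frac{q^2}8\big(\tau+p^2r''(p)\big)\le\frac{0.57}{200}<\eta .
\]
Finally, $K=2r'(q)+qr''(q)-n\tau$. For $n=5$ this is $875/144-5\tau_6<4.4$. For $n\ge6$ it is at most $4.86-n\tau<3.86$.
\end{proof}

We continue $g$ beyond $q$ by its tangent line and then truncate it. For $a\in[0,1]$ set
\begin{equation}\label{def:u}
 v(a):=\begin{cases}g(a),&a\le q,\\ g'(q)(a-q),&a\ge q,\end{cases}
 \qquad u(a):=\min\{v(a),\ \eta(1-a)\}.
\end{equation}
Then $u(0)=u(1)=0$. By Lemma~\ref{lem:h}, $g$ is strictly convex on $[q,1/2)$, and therefore
\begin{equation}\label{eq:ubounds}
 -\eta a\le u(a)\le\eta(1-a)\ \text{ on }[0,1],\qquad
 u(z)\le z\big(\Theta(z)-\lambda\big)\ \text{ on }(0,1/2).
\end{equation}
The last inequality is strict for $z>q$.

\begin{lemma}\label{lem:vertex}
If $a_1,\dots,a_k\ge0$ and $\sum_ja_j=1$, then $\sum_ju(a_j)\ge0$.
\end{lemma}

\begin{proof}
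If $u(a_j)=\eta(1-a_j)$ for some $j$, the claim follows by applying $u(a)\ge-\eta a$ to the other terms. So it suffices to prove that $\sum_jv(a_j)\ge0$.

Suppose that the minimum of this sum over the simplex is negative. Take a minimizer and discard its zero coordinates. Some coordinate lies in $(p,q)$, because $v\ge0$ elsewhere. All coordinates have the same value of $v'$. Since $g'$ is strictly convex and $g'(p)<0<g'(q)$, this value is less than $g'(q)$. Hence all coordinates lie in $(0,q)$, and they take at most two values.

They cannot all be equal, because $(p,q)$ contains no reciprocal of an integer. So they take two values $y<x$, with $x\in(p,q)$ and $g''(y)<0$. By the second order condition, $y$ occurs only once. As $n<1/x<n+1$, the value $x$ occurs exactly $n$ times, and $y=1-nx$. Therefore
\[
 n(q-x)=y,\qquad p-y=n(x-p),\qquad 1-ny-x=(n^2-1)(x-p)>0 .
\]
Write $h(z)=(z-p)(z-q)\tilde h(z)$. The divided difference $\tilde h$ is positive and nonincreasing on $(0,q]$, since $h''>0$ and $h'''\le0$ there. Thus
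\[
 ng(x)+g(y)=y(x-p)\big[(1-ny)\tilde h(y)-x\tilde h(x)\big]>0,
\]
which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:edge}
We have $u(a)+u(b)\le\Lambda(a,b)$ on $\TT$. For $n\ge5$, equality requires $a=b\le q$.
\end{lemma}

\begin{proof}
Let $a=z(1+t)\ge b=z(1-t)$.

\emph{Case 1: $z\le1/4$.} By \eqref{eq:Lambda} and \eqref{eq:ubounds}, it suffices to show that for $t>0$,
\[
 U:=u(a)+u(b)-2u(z)<T:=2z\log(1+\omega t^2).
\]
The function $u(x)-\frac K2(q-x)_+^2$ is a minimum of two concave functions, because $v''\le K$ on $(0,q)$ and $v''=0$ on $(q,1)$. Together with \eqref{eq:ubounds}, this gives
\[
 U\le Kz^2t^2,\qquad U\le2\eta,\qquad\text{and}\qquad U\le\frac K2(q-b)_+^2\le\frac K2q^2t^2\ \text{ if }z\ge q .
\]
By concavity, $T\ge2zt^2\log(1+\omega)$. Here $\omega\ge1/3$, and $\omega\ge1/2$ if $z\le1/5$. For $n=4$ we conclude from $Kz\le0.4<2\log(4/3)$. For $n\ge5$ there are three ranges.
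\begin{itemize}
\item If $z\le1/6$, then $Kz<0.74<2\log(3/2)$.
\item If $1/5\le z\le1/4$, then $U\le0.088\,t^2<\frac25\log(4/3)\,t^2\le T$.
\item Let $1/6\le z\le1/5$. If $t^2\le1/2$, concavity gives $T\ge4\log(5/4)\,zt^2>0.89\,zt^2$, while $U\le0.88\,zt^2$. If $t^2\ge1/2$, then $T\ge\frac13\log(5/4)>2\eta$.
\end{itemize}

\emph{Case 2: $z>1/4$.} Now $u(a)+u(b)\le2\eta(1-z)\le3\eta s$. At $t=0$ we use that $\Theta$ increases on $[1/4,1/2)$ and that $\lambda\le\Theta(1/5)$. This gives
\[
 \Lambda/s\ge\Theta(1/4)-\Theta(1/5)\ge\log(9/8)-\tau_5\log(5/4)>0.018>3\eta .
\]
At $t=1$ we have $\Lambda/s=-\tau\log s-\lambda$. For $n\ge5$ this is at least $(\tau_5-\tau_6)\log(5/2)>0.07$. For $n=4$ and $s\le0.9$ it exceeds $0.04$. By monotonicity in $t$, the claimed inequality holds strictly in both situations.

It remains to treat $n=4$ and $s>0.9$. At a corner both sides vanish, so let $s<1$. We have $u(b)\le0.13\,b$: this follows from $h\le h(0)=\mu/20$ if $b\le q$, and from $u\le\eta$ otherwise. Hence
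\[
 u(a)+u(b)\le\eta(1-s)+(\eta+0.13)\,b .
\]
On the other hand, $1+\omega\le1/2$ and $(1-t^2)s\ge2b$. Concavity in $t^2$ therefore gives
\[
 \Lambda\ge-\tau s\log s-(1-t^2)\,s\log(1+\omega)\ge\tau s(1-s)+2b\log2,
\]
which is larger.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Lemmas~\ref{lem:vertex} and~\ref{lem:edge} provide a function $u$ at each $\tau_d$, $d\ge5$. On $[\tau_{d+1},\tau_d]$ we have $\lambda=\Theta(1/d)$, so $\Lambda$ is affine in $\tau$. There we interpolate $u$ linearly between the endpoints. For $\tau>\tau_5$ we keep the function from $\tau_5$; then $\lambda=0$ and $\Lambda$ increases by $-(\tau-\tau_5)s\log s\ge0$. The inequalities of both lemmas thus hold for every $\tau>0$.

Set $\phi(a):=a+\beta u(a)$. Then $\phi(a)\ge a/2$, \eqref{eq:V} holds, and with $x:=\beta\Lambda/s$,
\begin{equation}\label{eq:exp}
 \Psi^\beta=\kappa s\,e^x\ge\kappa s(1+x)\ge\kappa\big(\phi(a)+\phi(b)\big).
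\end{equation}

Suppose that the ratio of the outer terms tends to $1$. Then $x\to0$, so $\Psi^\beta/s\to\kappa$. Since $\Psi\ge s^2/2$ and $2\beta<1$, the numbers $s$ stay away from zero. The function $\Psi$ is lower semicontinuous on $\TT$, and it tends to infinity at points with $s=1$ and $ab>0$. So every limit point lies in $\TT$ and gives equality throughout \eqref{eq:exp}.

If $\tau>\tau_5$, equality forces $s\log s=0$, which proves (i). If $\tau_{d+1}<\tau<\tau_d$, it forces equality in Lemma~\ref{lem:edge} for $n=d$. Hence $a=b=z\le1/d$, and $x=0$ means $\Theta(z)=\Theta(1/d)$. This equation has at most two solutions. Both exceed $1/(d+1)$, since $\Theta$ is strictly convex and $\Theta(1/(d+1))>\Theta(1/d)$ by \eqref{eq:steps}. This proves (ii).
\end{proof}

\section{Proof of the liminf inequality}\label{sec:liminf}

The lower bounds are not asymptotic, and they do not use density of the graph.

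\begin{lemma}\label{lem:lower}
On any graph with lengths at most $1$, every $B$ with connected active graph satisfies
\begin{align}
 \beta F^N_1[B]&\ge\kappa M^N,\label{eq:low1}\\
 \beta F^N_\theta[B]&\ge M^N&&\text{if }\gamma\le\gamma_5\text{ or }\theta\le2^{-\gamma},\label{eq:low2}\\
 \beta F^N_\theta[B]&\ge M^N-2\cyc[B]&&\text{for all }\gamma\in(0,1),\ \theta\in[0,1].\label{eq:low3}
\end{align}
\end{lemma}

\begin{proof}
For an active edge $e=ij$ with shares $a,b$ let
\[
 \FF_e:=aR_i+bR_j+\gamma^{-1}B_e^\gamma L_e^{\gamma+1}.
\]
By \eqref{eq:sum1},
\begin{equation}\label{eq:split}
 F^N_1[B]=\sum_i(G_{ii}-R_i)+\sum_e\FF_e .
\end{equation}
By \eqref{eq:edge}, \eqref{eq:Young} and \eqref{eq:E},
\begin{equation}\label{eq:chain}
\begin{aligned}
 \beta\FF_e&\ge\beta\Big(\frac{\Psi_e}{B_e}+\frac1\gamma B_e^\gamma L_e^{\gamma+1}\Big)\ge L_e\Psi_e^\beta\\
 &\ge\kappa L_e\big(\phi(a)+\phi(b)\big)\ge\kappa\big(m_i\phi(a)+m_j\phi(b)\big).
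\end{aligned}
\end{equation}
Summing over the edges and applying \eqref{eq:V} at each vertex proves \eqref{eq:low1}.

Next let $\theta\le2^{-\gamma}$. Let $\bar Q_{ij}=-\bar Q_{ji}$ be the Kirchhoff flow for unit sources, so that $\sum_{i,j}G_{ij}=\sum_e\bar Q_e^2/B_e$. By \eqref{eq:trace} and \eqref{eq:Young},
\[
 \beta F^N_\theta[B]\ge\sum_eL_eV_e^\beta,\qquad V_e:=\theta(a_{ij}^2+a_{ji}^2)+(1-\theta)\bar Q_e^2 .
\]
For $i\in[N]$ put $x_{ij}:=\theta a_{ij}+(1-\theta)\bar Q_{ij}$ and $y_{ij}:=\min\{1,(x_{ij})_+\}$, and put $y_{0j}:=0$. Since $\sum_jx_{ij}=1$, we have $\sum_jy_{ij}\ge1$.

We claim that $V_e^\beta\ge y_{ij}+y_{ji}$. By convexity $V_e\ge x_{ij}^2$, so $V_e^\beta\ge y_{ij}$. This proves the claim if one of the two terms vanishes. If both are positive, then
\[
 y_{ij}+y_{ji}\le x_{ij}+x_{ji}=\theta s_e\le(\theta/2)^\beta s_e\le(\theta s_e^2/2)^\beta\le V_e^\beta,
\]
because $\theta\le2^{-\gamma}$ is equivalent to $\theta\le(\theta/2)^\beta$. Summation gives \eqref{eq:low2} for $\theta\le2^{-\gamma}$, and in particular for $\theta=0$. For $\gamma\le\gamma_5$ we have $\kappa=1$, and \eqref{eq:low2} follows from the cases $\theta=0$ and $\theta=1$ by \eqref{eq:affine}.

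Finally, if $s\ge2/3$, then \eqref{def:Psi} gives $\Psi\ge s^2$ and hence $\Psi^\beta\ge s$. If $s<2/3$, then $s-2(1-s)<0$. So in all cases
\[
 L_e\Psi_e^\beta\ge m_ia+m_jb-2(1-s_e).
\]
By \eqref{eq:trace}, $\sum_e(1-s_e)=\cyc[B]$. This proves \eqref{eq:low3} for $\theta=1$, and \eqref{eq:affine} extends it to all $\theta$.
\end{proof}

\section{Proof of the limsup inequality}\label{sec:limsup}

For a random flow $Q_{ij}=-Q_{ji}$ on $\GG^N$ define
\[
 \CC[Q]:=\sum_eL_e\|Q_e\|^{2\beta}.
\]
Since $2\beta<1$, this cost is subadditive. If $\sum_jQ_{ij}=S_i$ for all $i\in[N]$, then Thomson's principle and \eqref{eq:Young} give
\begin{equation}\label{eq:Thomson}
 \beta F^N_\theta[B]\le\CC[Q]\qquad\text{for }B_e:=\|Q_e\|^{2/(1+\gamma)}/L_e .
\end{equation}

Let $J\subset\I$ be a finite union of intervals with $|J|>0$. We call $J$ \emph{$\eps$-admissible} if there is a bounded symmetric $f\ge0$, vanishing outside $(J\times J)\cap\{\ell\le m_*+\eps\}$, such that
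\[
 \int_\I fw\,\d y\le1\ \text{ almost everywhere},\qquad \iint fw\,\d x\,\d y\ge(1-\eps)|J| .
\]
If $(w,\ell)$ is balanced, then $\I$ is $\eps$-admissible for every $\eps>0$.

Admissible sets exist in general. The set $A:=\{w\ge\delta,\ \ell\le m_*+\eps\}$ has positive measure for small $\delta>0$. By the Lebesgue density theorem, it fills a fraction at least $1-\eps$ of some square $J_1\times J_2$ with $J_1,J_2$ disjoint. Take $J=J_1\cup J_2$, with $f=1/(|J_1|w)$ on $A\cap(J_1\times J_2)$ and on its mirror image.

\begin{lemma}\label{lem:upper}
Assume \eqref{A1}--\eqref{A3}.
\begin{enumerate}[label={\rm(\roman*)}]
\item For every $\theta$ there are $B^N$, supported on spanning trees, with $\limsup F^N_\theta[B^N]/N\le\Etree$.
\item If $(w,\ell)$ is balanced, then $\limsup E^N_1\le\kappa\,\Etree$.
\item If $\gamma>\gamma_5$, then $\limsup E^N_\theta<\Etree$ for all $\theta$ close enough to $1$.
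\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:Thomson} and Lemma~\ref{lem:hubs} of the Appendix, with $Y=S$. It implies (ii) for $\gamma\le\gamma_5$. So let $\gamma>\gamma_5$, choose $d$ with $\kappa=\kappa_d<1$, and let first $\theta=1$.

Fix a small $\eps>0$, an $\eps$-admissible set $J$, and $k$ with $(d/(d+\eps))^k\le\eps^2$. Let $\Gamma$, with vertex set $U$, be the subgraph given by Lemma~\ref{lem:girth}. Let $A_\Gamma$ be its adjacency matrix, and put $\widehat G:=((d+\eps)I-A_\Gamma)^{-1}$.

For $l\le k$, the number $(A_\Gamma^l)_{ii}$ is at most the number of closed walks of length $l$ at a vertex of the $d$-regular tree. For all $l$ it is at most $d^l$. Simple random walk on that tree visits its starting point $(d-1)/(d-2)$ times on average. Hence
\[
 \widehat G_{ii}=\sum_{l\ge0}\frac{(A_\Gamma^l)_{ii}}{(d+\eps)^{l+1}}\le\rho_d+\eps .
\]
Let $P:=\widehat G\,(S_i)_{i\in U}$ and define
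\[
 Q_{ij}:=P_i-P_j\ \text{ on }\Gamma,\qquad t_i:=d+\eps-\deg_\Gamma(i),\qquad Y_i:=t_iP_i .
\]
Then $\sum_jQ_{ij}+Y_i=S_i$ and $\|Y_i\|\le(d+\eps)/\eps$ on $U$, and
\[
 \sum_{e\in\Gamma}\|Q_e\|^2+\sum_{i\in U}\frac{\|Y_i\|^2}{t_i}=\tr\widehat G\le(\rho_d+\eps)|U| .
\]
The graph $\Gamma$ has at most $d|U|/2$ edges, and $\sum_it_i\le(1+5d)\eps|U|$. By the inequalities of H\"older and Cauchy--Schwarz,
\begin{align*}
 \CC[Q]&\le(m_*+2\eps)(d/2)^{1-\beta}(\rho_d+\eps)^\beta\,|U|,\\
 \sum_{i\in U}\|Y_i\|^{2\beta}&\le\big((1+5d)\eps(\rho_d+\eps)\big)^\beta\,|U| .
\end{align*}
Put $Y_i:=S_i$ outside $U$, and send the sources $Y$ to the outlet by Lemma~\ref{lem:hubs}. Adding this flow to $Q$, we obtain flows $Q^N$ with sources $S$ and
\begin{equation}\label{eq:loopy}
 \limsup_{N\to\infty}\frac{\CC[Q^N]}N\le\int_{\I\setminus J}m\,\d x+|J|\big(\kappa m_*+o_\eps(1)\big).
\end{equation}
The term $o_\eps(1)$ depends only on $\eps$, $d$ and $\gamma$, and tends to zero with $\eps$. Taking $J=\I$ and $\eps\to0$ proves (ii).

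In general $m\ge m_*>0$, so for small $\eps$ the right-hand side of \eqref{eq:loopy} is a number $c<\int_\I m\,\d x$. The energy depends only on the moments \eqref{eq:cov}. We may therefore take $S_i=\sqrt\theta\,\xi_i+\sqrt{1-\theta}$, with centered orthonormal $\xi_i$. Route the first part as above and the second part by Lemma~\ref{lem:hubs}. Subadditivity gives
\[
 \beta\limsup_{N\to\infty}E^N_\theta\le\theta^\beta c+(1-\theta)^\beta\int_\I m\,\d x,
\]
and (iii) follows.
\end{proof}

\section{Convergence of minimizers}\label{sec:min}

We first describe the networks that nearly attain \eqref{eq:low1}. In the next lemma $N\ge1$ may vary arbitrarily along the sequence. Terms $o(1)$ are uniform over the vertices and edges concerned, and $o(N)$ means $N\cdot o(1)$.

\begin{lemma}\label{lem:stable}
Consider a sequence of networks with lengths in $[\ell_0,1]$ and
\[
 \beta F^N_1[B]\le\kappa M^N+o(N).
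\]
\begin{enumerate}[label={\rm(\roman*)}]
\item Let $\gamma<\gamma_5$. Then all but $o(N)$ vertices $i\in[N]$ have an incident edge $e(i)$ with $B_{e(i)}L_{e(i)}=1+o(1)$ and $D_i=B_{e(i)}+o(1)$. These edges are distinct.
\item Let $\gamma_d<\gamma<\gamma_{d+1}$ and $\sum_{i\in[N]}|m_i-m_*|=o(N)$. Then there is an active subgraph $\Gamma$ on $[N]$, of maximum degree at most $d$, with $o(N)$ cycles of each fixed length. All but $o(N)$ vertices $i$ have $d$ edges in $\Gamma$, each of conductivity $b_*+o(1)$, and satisfy $D_i=db_*+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:split}, \eqref{eq:chain} and \eqref{eq:V}, we have $\sum_i(G_{ii}-R_i)=o(N)$. Also, the differences between the two ends of \eqref{eq:chain} sum to at most $\delta N$, where $0<\delta\to0$. Let $\Gamma$ consist of the active edges whose difference is at most $\sqrt\delta\,\beta\FF_e$. The remaining edges satisfy $\sum\beta\FF_e\le\sqrt\delta N$. Since $\Psi^\beta\ge s/2$, it follows that
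\[
 \sum_{e\notin\Gamma}(B_e^\gamma+s_e)=o(N).
\]
Hence, at all but $o(N)$ vertices, the edges outside $\Gamma$ have total share $o(1)$ and total conductivity $o(1)$. We call these vertices \emph{typical}.

On $\Gamma$ all the ratios in \eqref{eq:chain} tend to $1$ uniformly. So the shares approach the points listed in Lemma~\ref{lem:dual}, and
\begin{equation}\label{eq:good}
 \Psi_e^\beta/s_e\to\kappa,\qquad B_eL_e\Psi_e^{-1/(1+\gamma)}\to1,\qquad a^2+b^2+s_e\zeta_e-\Psi_e\to0 .
\end{equation}
Moreover, $L_e-m_i\to0$ at an endpoint $i$ whose share stays away from zero.

(i) By \eqref{eq:trace}, $\Gamma$ has at least $N-o(N)$ edges. Each has a major end, with share $1-o(1)$, and a minor end. By \eqref{eq:sum1}, different edges have different major ends. From \eqref{eq:good} we get $\Psi_e\to1$, $B_eL_e\to1$ and $\zeta_e\to0$. Then \eqref{eq:zeta} gives $R_i\ge\ell_0-o(1)$ at major ends and $R_j=o(1)$ at minor ends. So no vertex is of both kinds, and each major end lies on exactly one edge of $\Gamma$. The typical major ends have the required properties.

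(ii) All shares on $\Gamma$ lie in $[z_0-o(1),\,1/d+o(1)]$, where $z_0>1/(d+1)$. So $\Gamma$ avoids the outlet and has maximum degree at most $d$. At a typical vertex these shares sum to $1-o(1)$. There are therefore exactly $d$ of them, each equal to $1/d+o(1)$. After discarding $o(N)$ further vertices, we may assume that $m_i=m_*+o(1)$ at typical vertices. Since $\Psi(1/d,1/d)=2\rho_d/d$, \eqref{eq:good} gives $B_e=b_*+o(1)$ on their edges in $\Gamma$.

Consider a cycle of $\Gamma$ of fixed length through typical vertices. Its weight is bounded below, and it contributes to $G_{ii}-R_i$ at each of its vertices. Hence only $o(N)$ vertices lie on such cycles. As the degrees are bounded, there are $o(N)$ cycles of that length altogether.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
By \eqref{A3}, $M^N/N\to\beta\Etree$. The statements about the energy follow from \eqref{eq:low2} and Lemma~\ref{lem:upper}. The lower bound on the number of loops in (ii) then follows from \eqref{eq:low3}.

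Let $\gamma<\gamma_5$. Since $\theta>0$, \eqref{eq:affine} and \eqref{eq:low2} give $\beta F^N_1[B^N]\le M^N+o(N)$, so Lemma~\ref{lem:stable}(i) applies. Testing \eqref{eq:Reff} with multiples of the indicator of $i$ shows that
\[
 B_{e(i)}\RR_{e(i)}\ge B_{e(i)}/D_i=1-o(1).
\]
By Foster's identity, the other active edges have $\sum B_e\RR_e=o(N)$. By Lemma~\ref{lem:sparse} there are $o(N)$ of them. Thus $\cyc[B^N]=o(N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cascade}]
The limit of $E^N_1$ follows from \eqref{eq:low1} and Lemma~\ref{lem:upper}(ii). Now let $\gamma_d<\gamma<\gamma_{d+1}$, and take $\Gamma$ from Lemma~\ref{lem:stable}(ii). It has $dN/2-o(N)$ edges and the asserted local structure. It remains to show that only $o(N)$ active edges lie outside $\Gamma$.

Fix $k$. For all but $o(N)$ edges $e=ij$ of $\Gamma$, the neighborhood of radius $k+1$ of $e$ in $\Gamma$ is a tree whose vertices have the properties in Lemma~\ref{lem:stable}(ii). Define $\Phi:=\pm(db_*)^{-1}(d-1)^{-l}$ on the vertices at distance $l\le k$ from $e$, with the plus sign on the side of $i$. Put $\Phi:=0$ elsewhere. Then $2(\Phi_i-\Phi_j)=4/(db_*)$, and the quadratic term in \eqref{eq:Reff} is
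\[
 \frac1{d^2b_*}\Big(4+2\sum_{l\ge1}\frac{(d-2)^2}{(d-1)^l}\Big)+O\big((d-1)^{-k}\big)+o(1)
 =\frac2{db_*}+O\big((d-1)^{-k}\big)+o(1).
\]
Hence $B_e\RR_e\ge2/d-O((d-1)^{-k})-o(1)$. Letting $N\to\infty$ and then $k\to\infty$, we obtain $\sum_{e\in\Gamma}B_e\RR_e\ge N-o(N)$. Foster's identity and Lemma~\ref{lem:sparse} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
(i) The star with unit conductivities has energy $N/\beta$ for every $\theta$. Consider the set of $\theta$ for which $F^N_\theta[B]\ge N/\beta$ for all $N$ and $B$. By \eqref{eq:affine} and \eqref{eq:low2}, it is an interval $[0,\theta_c]$ with $\theta_c\ge2^{-\gamma}$. By \eqref{eq:low2} and Theorem~\ref{thm:threshold}(ii), $\theta_c=1$ exactly when $\gamma\le\gamma_5$.

If $\theta>\theta_c$, some finite network has less energy than the star. Energies add when networks are glued at the outlet. Taking many copies gives $\limsup E^N_\theta<1/\beta$, and \eqref{eq:low3} bounds the number of loops from below.

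Fix $\theta\in(1/2,1)$. Take $B_{i0}=\sqrt{2(1-\theta)}$, and $B_{ij}=(\sqrt{2\theta}-B_{i0})/N$ for distinct $i,j\in[N]$. With the exponent $\gamma=1$ in \eqref{def:F}, the energy per vertex tends to $\sqrt{2\theta}+\sqrt{2(1-\theta)}<2$. So for one large $N$ this network has less energy than the star, and by continuity this persists for $\gamma$ near $1$. Hence $\theta_c\to1/2$.

(ii) Declare any vertex to be the outlet and extend $G$ by zero. Then $\mathcal L^+=\Pi G\Pi$, where $\Pi$ is the orthogonal projection onto vectors with zero sum. Thus $\widetilde F^N\le F^{N-1}_1$. Conversely, join every vertex to a new outlet with conductivity $N^{-1/2}$. Since
\[
 \tr(\mathcal L+N^{-1/2}I)^{-1}\le\tr\mathcal L^++N^{1/2},
\]
the enlarged network has $F^N_1\le\widetilde F^N[B]+o(N)$. These two comparisons give the limit $\kappa/\beta$. They also show that Lemma~\ref{lem:stable} applies to the enlarged minimizers. For $\gamma_d<\gamma<\gamma_{d+1}$, we remove the added edges and conclude exactly as in the proof of Theorem~\ref{thm:cascade}.

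Let $\gamma<\gamma_5$. For the load between all pairs,
\[
 \|P_i-P_j\|^2=|\mathcal L^+(\mathbf e_i-\mathbf e_j)|^2\ge\RR_{ij}^2/2,
\]
where $\mathbf e_i$ are the coordinate vectors. Increasing $B_{ij}$ by $1$ costs at most $1/\gamma$. So \eqref{eq:SM} gives $\RR_{ij}\le1+2/\gamma$ for all pairs in a minimizer. By Lemma~\ref{lem:sparse}, all its active conductivities are bounded below by a constant $b_0(\gamma)>0$. Lemma~\ref{lem:stable}(i) then shows that all but $o(N)$ vertices are leaves.

Suppose that for infinitely many $N$ some minimizer contains a cycle. Remove leaves repeatedly. What remains is a connected core of minimum degree at least $2$, with $k$ vertices, where $3\le k=o(N)$. Each of the $N-k$ removed edges separates some $l$ vertices from the other $N-l$. Its contribution to $\widetilde F^N$ is
\begin{equation}\label{eq:bridge}
 \frac{l(N-l)}{NB_e}+\frac1\gamma B_e^\gamma\ge\frac1\beta\Big(1-\frac1N\Big)^\beta .
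\end{equation}
The best star attains equality on each of its $N-1$ edges. Let $n_i\ge1$ be the number of vertices in the tree attached to the core vertex $i$, including $i$. Comparison with the star gives, with sums over the core,
\[
 \frac1N\sum_{i<j}n_in_j\RR_{ij}+\frac1\gamma\sum_eB_e^\gamma\le\frac{k-1}\beta .
\]
We have $n_in_j\ge(n_i-1)+(n_j-1)$ and $\sum_i(n_i-1)=N-k$. So the first term is at least $(1-k/N)\min_i\sum_j\RR_{ij}$. Taking a minimizing vertex as the outlet, we see that the core satisfies
\[
 \beta F_1^{k-1}\le(k-1)(1+o(1)).
\]
By Lemma~\ref{lem:stable}(i), applied to the cores, some core vertex has all its core edges but one of conductivity $o(1)$. This contradicts the lower bound $b_0$.

For large $N$ every minimizer is therefore a tree. Equality must then hold in \eqref{eq:bridge} on each edge. So each edge ends in a leaf, and the tree is a star.
\end{proof}

\appendix
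\section{Auxiliary graph constructions}

We assume \eqref{A1}--\eqref{A3}. For every $f\in L^\infty(\II)$,
\begin{equation}\label{eq:cut}
 \int_\I f(\cdot,y)w^N(\cdot,y)\,\d y\to\int_\I f(\cdot,y)w(\cdot,y)\,\d y\qquad\text{in }L^1(\I).
\end{equation}
For indicators of rectangles this follows from convergence in the cut norm. The general case follows by approximating $f$ in $L^1(\II)$.

\begin{lemma}\label{lem:hubs}
There are spanning trees of $\GG^N$ with the following property. If $Y_1,\dots,Y_N$ are random sources with $\|Y_i\|$ bounded uniformly in $i$ and $N$, then the flow $Q$ that carries them to the outlet along the tree satisfies
\[
 \CC[Q]\le\sum_{i\in[N]}m_i\|Y_i\|^{2\beta}+o(N).
\]
\end{lemma}

\begin{proof}
By homogeneity we may assume $\|Y_i\|\le1$. Fix $\eps>0$, and call a neighbor $j\in[N]$ of $i$ \emph{close} if $L_{ij}\le m_i+2\eps$. Apply \eqref{eq:cut} to the indicator of $\{\ell(x,y)\le m(x)+\eps\}$. The limit is positive almost everywhere, by the definition of $m$. In view of \eqref{A2} and \eqref{A3}, there is $\delta>0$ such that, for large $N$, all but $\eps N$ vertices have at least $\delta N$ close neighbors.

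Sampling $\lfloor\log N\rfloor$ vertices at random, we find a set $\mathbb H$ of at most that size such that the set $\mathbb X$ of vertices without a close neighbor in $\mathbb H$ has $|\mathbb X|\le2\eps N$. In a breadth-first tree rooted at $0$, take the union of the paths from $\mathbb H\cup\mathbb X$ to $0$. This is a tree of depth at most $k_0$, with at most $k_0(|\mathbb H|+|\mathbb X|)$ vertices besides $0$. Attach every remaining vertex to a close neighbor in $\mathbb H$.

Each vertex of $\mathbb H$ receives from its leaves a flow of norm at most $N$. By subadditivity,
\[
 \CC[Q]\le\sum_i(m_i+2\eps)\|Y_i\|^{2\beta}+k_0^2\big(|\mathbb H|+|\mathbb X|\big)+k_0|\mathbb H|N^{2\beta}.
\]
Since $2\beta<1$, it remains to let $\eps\to0$ slowly with $N$.
\end{proof}

\begin{lemma}\label{lem:girth}
Fix $d$, $k$, $\eps\in(0,1/5)$ and an $\eps$-admissible set $J$. Let $U$ be the set of $i\in[N]$ for which $\I^N_i$ meets $J$. For large $N$ there is a subgraph $\Gamma$ of $\GG^N$ on $U$ with maximum degree at most $d$, no cycle of length at most $k$, all edge lengths at most $m_*+2\eps$, and at least $(1-5\eps)d|U|/2$ edges.
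\end{lemma}

\begin{proof}
Note that $|U|=N|J|+O(1)$. With $f$ as in the definition of admissibility, put
\[
 \pi_{ij}:=N\iint_{\I^N_i\times\I^N_j}f\,w^N\,\mathbf 1_{\{\ell^N\le m_*+2\eps\}}\,\d x\,\d y\le\frac{\|f\|_{L^\infty}}N,
 \qquad \pi_i:=\sum_j\pi_{ij}.
\]
By \eqref{A2} and \eqref{eq:cut}, we have $\sum_i(\pi_i-1)_+=o(N)$ and $\sum_i\pi_i\ge(1-\eps)|U|-o(N)$. Dividing $\pi_{ij}$ by $\max\{1,\pi_i,\pi_j\}$ changes the total by $o(N)$. We may therefore assume that $\pi_i\le1$ for all $i$.

Fix a large constant $\Delta$, and keep each edge $ij$ independently with probability $\Delta\pi_{ij}$. Delete the edges that have an endpoint of degree above $(1+\eps)\Delta$. By Chebyshev's inequality, a kept edge is deleted with conditional probability at most $2\Delta/(\eps\Delta-1)^2\le\eps$. Delete also the edges on cycles of length at most $k$, whose expected number is $O(1)$. Some outcome retains at least $(1-\eps)^2\Delta|U|/2-o(N)$ edges.

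Vizing's theorem \cite{Viz} states that the edges of a simple graph of maximum degree $n$ can be partitioned into $n+1$ matchings. Here this gives at most $(1+2\eps)\Delta$ matchings. The union of the $d$ largest ones has the required properties.
\end{proof}

\end{document}
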